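# A short proof of equivalence for continuous reformulations of zero-one programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of De Santis and Rinaldi that a zero-one program and its separable concave reformulation have the same minimum points. The only result used is that a continuous function attains its extrema on a compact set. We work under their assumptions, including three that their statement leaves tacit: the relaxed feasible set is closed, it contains a binary point, and the interval on which the concave terms must be large is nonempty. Examples show that none of the three can be omitted.

**Keywords** Zero-one programming, Concave minimization, Exact penalty, Extreme points

## 1 Introduction

Integrality constraints can often be removed from a 0-1 program at the price of making its objective concave. Raghavachari [11] did this with a quadratic penalty, and the method was later extended to other penalties and objectives (see e.g. [2], [4], [5], [9], [12]). De Santis and Rinaldi [3] instead transform each variable in the objective by a concave function. Their main result, [3, Theorem 1], says that the minimum points do not change if these functions are large enough on the fractional coordinates of the extreme points. Their proof treats the two inclusions separately, by contradiction and by cases, and relies on the theory of concave minimization in [13]. That theory provides *some* extreme minimum point, whereas the theorem concerns *every* minimum point, so a further argument is needed.

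The closest result we know outside [3] is the exact penalty theorem of Le Thi, Pham Dinh and Muu [6] (see also [7] and [10, Theorem 2]). It is stated for polytopes, and compares the penalty at the infeasible vertices with the gap between the problem and its relaxation. For strictly concave objectives there is a very short argument, since all minimum points are extreme (see e.g. [8, Lemma 1]). In [3], however, the set need not be a polytope and the objective need not be strictly concave. One could pass to such sets by decomposing a minimum point into extreme points, but this calls for Minkowski's theorem.

Here we examine a single point: a minimum point of the continuous problem at which the *original linear cost* is smallest. It has the largest penalty among all minimum points, and it can be chosen extreme. One chain of inequalities shows that its penalty is zero, and both inclusions follow at once. No theorem on concave minimization, separation or convex decomposition is needed. The ingredients are classical. Comparing a penalty with the variation of the cost is the idea behind [11] and [6]. Successive minimization underlies Bauer's principle [1], and choosing a point of largest norm is a standard way of finding an extreme point. Our contribution is the choice of the point and the resulting proof.

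Section 2 contains the assumptions, the theorem and its proof. Section 3 gives examples showing the role of the hypotheses.

## 2 Equivalence of the zero-one problem and its continuous reformulation

Let $C\subseteq\mathbb R^n$ be convex, let $c\in\mathbb R^n$, and put $K=C\cap[0,1]^n$ and $Z=C\cap\{0,1\}^n$. The two problems are

$$\min\{c^Tx : x\in Z\} \tag{IP}$$

and

$$\min\{f(x) : x\in K\}, \tag{CP}$$

where

$$f(x)=\sum_{c_i>0}c_i\,g_i(x_i)+\sum_{c_i<0}|c_i|\,\big(g_i(x_i)-1\big)+\sum_{c_i=0}g_i(x_i)$$

and each $g_i:[0,1]\to\mathbb R$ is continuous and concave. With $S$ the set of extreme points of $K$, let

$$x_l=\inf\{x_i: x\in S,\ 1\le i\le n,\ x_i\ne0\},\qquad x_u=\sup\{x_i: x\in S,\ 1\le i\le n,\ x_i\ne1\}.$$

Thus every fractional coordinate of an extreme point lies in $[x_l,x_u]$. The two assumptions of [3] are the following.

**Assumption 1** *For some $\epsilon>0$, both $x_l$ and $1-x_u$ exceed $\epsilon$.*

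**Assumption 2** *The pair $(g_i(0),g_i(1))$ equals $(0,1)$ if $c_i>0$, $(1,0)$ if $c_i<0$, and $(0,0)$ if $c_i=0$. For all $t\in[x_l,x_u]$,*

$$g_i(t)>\tilde c:=\frac{(n+1)\|c\|_\infty+\|c\|_1}{\min_{c_j\neq0}|c_j|}\quad\text{if } c_i\ne0,\qquad\quad g_i(t)>n\|c\|_\infty+\|c\|_1\quad\text{if } c_i=0.$$

The minimum in $\tilde c$ is taken over the nonzero costs, so that the quotient is defined.

Three further conditions are used in [3] without appearing in the statement of the theorem. The proof there treats $K$ as compact and compares with a point of $Z$, and the inequality $x_l\le x_u$ is taken for granted (see the proof of [3, Proposition 3]). We state them because the theorem is false if any one is omitted (Examples 1–3).

**Theorem 1** *Let $K$ be closed, $Z\neq\emptyset$ and $x_l\le x_u$. Under Assumptions 1 and 2, the minimum points of (CP) are exactly those of (IP).*

**Proof.** Write $f(x)=c^Tx+P(x)$, where $P(x)=\sum_i p_i(x_i)$ and

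$$p_i(t)=\begin{cases}c_i\,\big(g_i(t)-t\big)&\text{if }c_i>0,\\ |c_i|\,\big(g_i(t)-(1-t)\big)&\text{if }c_i<0,\\ g_i(t)&\text{if }c_i=0.\end{cases}$$

Each $p_i$ is concave and vanishes at $0$ and $1$. By Assumption 2 it exceeds $\|c\|_1$ on $[x_l,x_u]$, because $|c_i|(\tilde c-1)\ge\|c\|_1$ when $c_i\neq0$. As this interval is nonempty, concavity makes $p_i$ positive on all of $(0,1)$. Hence:

(a) $P\ge0$ on $K$, with equality exactly on $Z$;

(b) $P>\|c\|_1$ on $S\setminus Z$.

The set $M$ of minimum points of (CP) is nonempty and compact. *Among the points of $M$ at which $c^Tx$ is smallest, let $v$ be one of largest Euclidean norm.*

The point $v$ is extreme in $K$. Indeed, let $v\pm d\in K$. Concavity gives $f(v+d)+f(v-d)\le2f(v)$, so $v\pm d\in M$. The choice of $v$ gives first $c^Td=0$ and then $\|v\pm d\|_2^2\le\|v\|_2^2$. Adding these two inequalities yields $d=0$.

Take $z\in Z$. Every $x\in M$ satisfies $f(x)=f(v)\le f(z)=c^Tz$ and $c^Tx\ge c^Tv$, so

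$$P(x)\ \le\ P(v)\ \le\ c^T(z-v)\ \le\ \|c\|_1. \tag{1}$$

By (1) and (b), $v\in Z$, so $P(v)=0$. By (1) and (a), $M\subseteq Z$. Since $Z\subseteq K$, the set $M$ therefore consists of the minimum points of $f$ on $Z$, where $f(x)=c^Tx$. □

Assumption 1 was not invoked; it serves only to make Assumption 2 satisfiable. In particular, the polyhedral case [3, Proposition 2] needs no separate argument. Moreover, the lower bounds in Assumption 2 were used only to obtain $p_i>\|c\|_1$ on $[x_l,x_u]$. The same proof therefore gives smaller constants.

**Corollary 1** *Theorem 1 remains true if the two lower bounds in Assumption 2 are weakened to*

$$g_i(t)>1+\frac{\|c\|_1}{|c_i|}\quad\text{if }c_i\ne0,\qquad\quad g_i(t)>\|c\|_1\quad\text{if }c_i=0.$$

The proof also settles the degenerate case $x_l>x_u$. In that case all extreme points are binary and the lower bounds in Assumption 2 are void.

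**Proposition 1** *Let $K$ be closed and $Z\ne\emptyset$, and let Assumption 2 hold, with $[x_l,x_u]$ possibly empty. Then (IP) and (CP) have the same optimal value $m$, and the set of minimum points of (CP) is*

$$\{x\in K:\ c^Tx=m,\ \text{ and } x_i\in\{0,1\}\text{ whenever } g_i \text{ is not affine}\}.$$

*In particular, the two problems have the same minimum points if no $g_i$ is affine.*

**Proof.** We still have $P\ge0$ on $K$, $P=0$ on $Z$, and (b). So (1) again gives $v\in Z$ and $P=0$ on $M$. Hence the optimal values agree and $M=\{x\in K: c^Tx=m,\ P(x)=0\}$. If $g_i$ is affine, then $p_i$ vanishes identically. Otherwise $p_i$ is positive somewhere, and by concavity on all of $(0,1)$. □

## 3 Examples on the role of the hypotheses

In each of the first three examples, Assumptions 1 and 2 hold, exactly one of the three tacit conditions fails, and the two problems have different minimum points.

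**Example 1 (no binary feasible point).** Let $n=1$, $C=\{1/2\}$, $c=1$ and $g_1(t)=t+20t(1-t)$. Then $x_l=x_u=1/2$ and $g_1(1/2)=11/2>3=\tilde c$. Problem (CP) has a minimum point, while (IP) has none.

**Example 2 (a set that is not closed).** Let $n=2$ and

$$C=(0,1)^2\cup\big([0,1/2]\times\{0\}\big),\qquad c=(-1,-1)^T,\qquad g_i(t)=1-t+20t(1-t).$$

The set $K=C$ is convex, with extreme points $(0,0)$ and $(1/2,0)$. Thus $x_l=x_u=1/2$ and $g_i(1/2)=11/2>5=\tilde c$. The origin is the only feasible point of (IP). It does not solve (CP), since $f(0,0)=0$ and $f(t,t)\to-2$ as $t\uparrow1$.

**Example 3 (an empty interval).** Let $n=2$, $C=\{x:x_1+x_2=1\}$, $c=(1,1)^T$ and $g_i(t)=t$. Here $x_l=1$ and $x_u=0$. Every point of the segment $K$ solves (CP), while only its endpoints solve (IP). This also shows why it is not enough to prove that the extreme minimum points are binary.

The last example shows that the bound $p_i>\|c\|_1$ behind Corollary 1 cannot be replaced by $p_i>\theta\|c\|_1$ for any fixed $\theta\in(0,1)$.

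**Example 4 (a penalty that is too small).** Take $a\in(\theta,1)$, and let $n=1$, $C=[0,a]$, $c=-1$ and

$$g_1(t)=1-t+\frac{t(1-t)}{1-a}.$$

Then $x_l=x_u=a$ and $p_1(a)=a>\theta\|c\|_1$. However, $f(t)=t(a-t)/(1-a)$ attains its minimum on $K$ at the fractional point $a$ as well as at $0$.

## References

[1] Bauer H., *Minimalstellen von Funktionen und Extremalpunkte.* Archiv der Mathematik, Vol. 9, pp. 389–393, 1958.

[2] Bowman V. J., Glover F., *A note on zero-one integer and concave programming.* Operations Research, Vol. 20(1), pp. 182–183, 1972.

[3] De Santis M., Rinaldi F., *Continuous reformulations for zero-one programming problems.* Technical Report n. 16, Dipartimento di Informatica e Sistemistica, Sapienza Università di Roma, 2010. Journal version: J. Optim. Theory Appl., DOI 10.1007/s10957-011-9935-y. All numbering and comments above refer to the report.

[4] Giannessi F., Niccolucci F., *Connections between nonlinear and integer programming problems.* Symposia Mathematica, Vol. 19, pp. 161–176, 1976.

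[5] Kalantari B., Rosen J. B., *Penalty formulation for zero-one nonlinear programming.* Discrete Applied Mathematics, Vol. 16(2), pp. 179–182, 1987.

[6] Le Thi H. A., Pham Dinh T., Muu L. D., *Exact penalty in d.c. programming.* Vietnam Journal of Mathematics, Vol. 27, pp. 169–178, 1999.

[7] Le Thi H. A., Pham Dinh T., Huynh V. N., *Exact penalty and error bounds in DC programming.* Journal of Global Optimization, Vol. 52, pp. 509–535, 2012.

[8] Liu J., Liu Y., Ma W.-K., Shao M., So A. M.-C., *Extreme point pursuit, Part I: A framework for constant modulus optimization.* arXiv:2403.06506, 2024.

[9] Lucidi S., Rinaldi F., *Exact penalty functions for nonlinear integer programming problems.* J. Optim. Theory Appl., Vol. 145, pp. 479–488, 2010.

[10] Niu Y.-S., You Y., *A difference-of-convex cutting plane algorithm for mixed-binary linear program.* arXiv:2103.00717, 2021.

[11] Raghavachari M., *On connections between zero-one integer programming and concave programming under linear constraints.* Operations Research, Vol. 17(4), pp. 680–684, 1969.

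[12] Rinaldi F., *New results on the equivalence between zero-one programming and continuous concave programming.* Optimization Letters, Vol. 3(3), pp. 377–386, 2009.

[13] Rockafellar R. T., *Convex Analysis.* Princeton University Press, 1970.
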